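# Leading Cruise Control with Many Leaders: Stability of Linearized Mixed Traffic in Every Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Leading Cruise Control (LCC), a connected and autonomous vehicle (CAV) feeds back the states of vehicles behind it. The stability charts of LCC are drawn for one CAV among human-driven vehicles (HDVs). We ask which gains remain stable when many CAVs use them at arbitrary positions, so that their feedback loops overlap. We consider linearized traffic in which all vehicles share one car-following law and all CAVs add the same looking-behind feedback. Suppose each CAV feeds back the velocity of its $r$th follower. Then the poles of all formations stay uniformly inside the left half-plane if and only if one CAV tolerates every gain factor up to $(r+1)^{r+1}/r^r$. If spacing is fed back as well and the monitored vehicle is always an HDV, the same holds for odd $r\ge3$, with $r$ replaced by $(r-1)/2$ in the constant. For string unstable drivers and any fixed nondegenerate pattern of gains starting $r$ places behind, the instability threshold over all formations is asymptotically $er$ times smaller than for one CAV. We also study string stability under random placement, and show that a model-based exchange of inputs removes the loss of margin.

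## I. Introduction

Vehicle-to-vehicle (V2V) links let a CAV respond to vehicles beyond its immediate neighbors. Connected Cruise Control uses them to look ahead [3]. The resulting traffic system is a cascade, so plant stability of each vehicle implies plant stability of the whole road. Wang, Zheng, Chen, Xu and Li introduced LCC, in which the CAV also looks behind [1], [2]. They derived its head-to-tail transfer function and charted the stable gains for a CAV that monitors one follower.

Looking behind destroys the cascade structure. A CAV closes a loop through all vehicles up to the one it monitors, and some of them may be CAVs with loops of their own. The designer cannot choose where CAVs appear. At any fixed penetration rate, a sufficiently long random road contains every finite pattern. This raises the question of the present paper: *which part of the single-CAV stability chart is valid for every number and placement of CAVs?*

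Molnár et al. analyze the loop of one CAV as a virtual ring [4], and Guo et al. study a pair of CAVs enclosing several HDVs [5]. Looking ahead and looking behind are compared for mixed platoons in [6], and formations under cooperative control on a ring are studied in [7]. To our knowledge, no exact criterion is available for one looking-behind controller in all formations.

Our approach follows the modal decomposition of Fax and Murray [8]. The closest result is the product formula of Herman et al. [9] for platoons coupled to nearest neighbors. Here the coupling has arbitrary range and skips arbitrary vehicles. The use of total positivity to locate the spectra of such recursions is due to Eiermann and Varga [10]; see also [11]. The limiting spectrum for constant coefficients goes back to [12].

For the model of Section II, our contributions are the following.

- We reduce every formation to single-CAV systems with real rescaled gains, provided that each CAV uses one follower's velocity only, or that no CAV is monitored. This gives the exact worst-case decay rate for velocity feedback, and for one monitored HDV at odd distance.
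- We prove an asymptotically sharp loss factor $er$ for any fixed nondegenerate pattern of spacing and velocity gains, when the drivers are string unstable. No restriction on the formation is needed.
- For velocity feedback, we find the head-to-tail amplification rate under random placement. For arbitrary gains, we give a model-based correction that restores the whole single-CAV plant stability chart.

Section II sets up the model. Section III treats plant stability, Section IV treats string stability, and Section V concludes.

## II. Modeling Framework for LCC with Many Leaders

### A. Longitudinal Dynamics

Vehicles $1,\ldots,N$ follow a head vehicle on an open single lane. The head vehicle has velocity error $\tilde v_0=\tilde v_{\mathrm h}$. As in [1], the spacing and velocity errors satisfy

$$
\dot{\tilde s}_i=\tilde v_{i-1}-\tilde v_i,\qquad
\dot{\tilde v}_i=\alpha_1\tilde s_i-\alpha_2\tilde v_i+\alpha_3\tilde v_{i-1}+\hat u_i, \tag{1}
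$$

with $\alpha_1>0$ and $\alpha_2>\alpha_3>0$. For an HDV, $\hat u_i=0$. Write

$$
\varphi=\alpha_3s+\alpha_1,\qquad \gamma=s^2+\alpha_2s+\alpha_1,\qquad G=\varphi/\gamma .
$$

Fix integers $1\le r\le n$. A *formation* consists of $N$ and a set $\mathcal S\subseteq\{1,\ldots,N-n\}$ of $K$ CAVs. Each CAV monitors the vehicles $r,\ldots,n$ places behind it and applies

$$
\hat u_a=\sum_{l=r}^{n}\left(\mu_l\tilde s_{a+l}+k_l\tilde v_{a+l}\right),\qquad a\in\mathcal S. \tag{2}
$$

This is the controller of [1] without its additional looking-ahead gains.

### B. Modeling the General System

Set $\mu_l=k_l=0$ outside $r\le l\le n$, and define

$$
w_l=\frac{(k_ls-\mu_l+\mu_{l+1})G^l}{\gamma},\qquad
W_d=\sum_{l\ge d}w_l,\qquad L=\sum_l w_l .
$$

Only $w_{r-1},\ldots,w_n$ can be nonzero. All these functions are stable and strictly proper, and $L(0)=0$. Moreover,

$$
W_d=L\quad(d<r),\qquad W_d=0\quad(d>n). \tag{3}
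$$

**Lemma 1.** Let $M=[W_{b-a}]_{a,b\in\mathcal S}$. The characteristic polynomial $\chi$ of (1)–(2) and the head-to-tail transfer function $\Gamma=\widetilde V_N/\widetilde V_{\mathrm h}$ are

$$
\chi=\gamma^N\det(I-M),\qquad \Gamma=\frac{G^N}{\det(I-M)} .
$$

*Proof.* The Laplace transform of (1) is $\gamma\widetilde V_i=\varphi\widetilde V_{i-1}+s\hat U_i$. With $X_a=s\hat U_a/(\gamma G^a)$, it gives

$$
\widetilde V_i=G^i\Big(\widetilde V_{\mathrm h}+\sum_{b\in\mathcal S,\,b\le i}X_b\Big). \tag{4}
$$

Substitute (4) and $s\widetilde S_i=\widetilde V_{i-1}-\widetilde V_i$ into (2) to obtain

$$
X_a=L\widetilde V_{\mathrm h}+\sum_{b\in\mathcal S}W_{b-a}X_b . \tag{5}
$$

Thus the loop transfer matrix is diagonally similar to $M$. The open-loop characteristic polynomial is $\gamma^N$, which proves the first formula.

By (4), (5) and the matrix determinant lemma,

$$
\Gamma/G^N=1+L\mathbf 1^T(I-M)^{-1}\mathbf 1=\frac{\det(I-M+L\mathbf 1\mathbf 1^T)}{\det(I-M)} .
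$$

By (3), $L\mathbf 1\mathbf 1^T-M$ is strictly upper triangular, so the numerator equals one. ∎

For $K=1$ we recover the looking-behind transfer function $G^N/(1-L)$ of [1]. One CAV with $n$ followers, and with its gains in (2) multiplied by $\theta$, has the monic characteristic polynomial

$$
D_\theta=\gamma^{n+1}(1-\theta L).
$$

### C. Two Special Cases

*Special Case 1: Velocity feedback.* Here $n=r$ and $\mu_r=0$. The formation is arbitrary.

*Special Case 2: HDV-monitoring formations.* Here the gains are arbitrary, and every monitored vehicle is an HDV, as in [1]. That is, $b-a\notin\{r,\ldots,n\}$ for all $a,b\in\mathcal S$. Other CAVs may still drive between a CAV and the vehicles it monitors.

In the first case $W_r=L$. In the second, $W_r,\ldots,W_n$ do not occur in $M$. In both cases, (3) gives

$$
M(s)=L(s)\,T,\qquad T_{ab}=\begin{cases}1,&b\le a+r,\\0,&b>a+r,\end{cases}\qquad a,b\in\mathcal S. \tag{6}
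$$

We call the eigenvalues of $T$ the *multipliers* of the formation. They depend only on $r$ and the positions of the CAVs.

## III. Plant Stability in Every Formation

**Definition 1.** The *abscissa* of a formation is the largest real part of a root of $\chi$. The formation is *plant stable* if its abscissa is negative. A class of formations is *uniformly plant stable* if the supremum of its abscissas is negative.

### A. Reduction to a Single CAV

A matrix is totally nonnegative if all its minors are nonnegative.

**Lemma 2 (Gantmacher–Krein; see [13]).** The eigenvalues of a square totally nonnegative matrix are real and nonnegative.

**Theorem 1.** In either special case, the multipliers $\theta_1,\ldots,\theta_K$ are real and nonnegative, and

$$
\chi=\gamma^N\prod_{i=1}^K(1-\theta_iL),\qquad
\Gamma=G^N\prod_{i=1}^K\frac1{1-\theta_iL}. \tag{7}
$$

If $E$ is the number of unordered pairs of CAVs at distance at most $r$, then

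$$
\sum_i\theta_i=K,\qquad \sum_i\theta_i^2=K+2E. \tag{8}
$$

*Proof.* The $N\times N$ lower triangular matrix of ones is a product of the totally nonnegative matrices $I+e_ie_{i-1}^T$. It is therefore totally nonnegative by the Cauchy–Binet formula. The matrix $T$ is its submatrix with rows $\mathcal S+r$ and columns $\mathcal S$, so Lemma 2 applies. Lemma 1 and (6) give (7). The identities (8) are the traces of $T$ and $T^2$. ∎

Overlap thus preserves the total gain but redistributes it. Well separated CAVs have all multipliers equal to one. In contrast, $K\le r$ consecutive CAVs have multipliers $K,0,\ldots,0$.

### B. Exact Gain Margins

The *overlap* of a formation is the largest number of CAVs among the $r$ vehicles directly behind a CAV. For real $q>0$, put

$$
\Theta(q)=\frac{(q+1)^{q+1}}{q^q}=\min_{\rho>1}\frac{\rho^{q+1}}{\rho-1}. \tag{9}
$$

For example, $\Theta(1)=4$ and $\Theta(2)=27/4$, and $\Theta(q)\sim eq$ as $q\to\infty$. For integer $q$, its reciprocal is Shearer's constant in the Lovász local lemma [14].

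**Lemma 3.** Let $q\in\{1,\ldots,r\}$.

1. If the overlap is at most $q$, all multipliers are at most $\Theta(q)$.
2. The sets $\mathcal S_K=\{\lfloor i(r+1)/(q+1)\rfloor:1\le i\le K\}$ have overlap at most $q$. Their multipliers, over all $K$, are dense in $[0,\Theta(q)]$. If $2q+1\le r$, no two elements of $\mathcal S_K$ differ by $r$.
3. If $r\ge2$ and no two CAVs are at distance exactly $r$, all multipliers are at most $\Theta((r-1)/2)$.

*Proof.* 1) Number the CAVs $1,\ldots,K$ from front to rear. Then $T$ is entrywise at most the matrix $Q_K$ whose $(i,i')$ entry is one for $i'\le i+q$ and zero otherwise. For $\rho>1$,

$$
\sum_{i'\le i+q}\rho^{i'-i}\le\frac{\rho^{q+1}}{\rho-1}.
$$

A weighted row sum bounds the spectral radius, so (9) gives the claim.

2) Write $a_i=\lfloor i(r+1)/(q+1)\rfloor$. Then $a_{i+q+1}=a_i+r+1$, and consecutive terms differ by at least one. Hence $T=Q_K$. If $2q+1\le r$, consecutive terms differ by at least two. In that case $a_{i+q}\le a_i+r-1$, and the difference $r$ does not occur.

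The density is classical in an equivalent form [10], [12]. We include a short proof. For $m\ge1$, the trace of $Q_K^m$ counts closed walks of length $m$ in $\{1,\ldots,K\}$ with all increments at most $q$. Such a walk stays within $mq$ of its starting point. Counting integer increment vectors with sum zero gives

$$
\lim_{K\to\infty}\frac{\operatorname{tr}Q_K^m}{K}=\binom{m(q+1)-1}{m-1}
=\frac1{q+1}\cdot\frac1{2\pi j}\oint\Big(\frac{z^{q+1}}{z-1}\Big)^m\frac{dz}{z-1},
$$

where $j=\sqrt{-1}$ and the contour winds once around $1$. Choose the closed contour

$$
z=e^{j\phi}\frac{\sin((q+1)\phi)}{\sin(q\phi)},\qquad |\phi|\le\frac{\pi}{q+1}.
$$

On it, $z-1=e^{j(q+1)\phi}\sin\phi/\sin(q\phi)$. Therefore $z^{q+1}/(z-1)$ equals the real even function

$$
f(\phi)=\frac{\sin^{q+1}((q+1)\phi)}{\sin\phi\,\sin^q(q\phi)} .
$$

Taking real parts shows that the limit is $\pi^{-1}\int_0^{\pi/(q+1)}f^m\,d\phi$.

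The eigenvalues lie in a fixed compact interval. Their empirical distribution therefore converges weakly to the image of $d\phi/\pi$ under $f$, plus an atom at zero. The function $f$ is continuous, with endpoint values $\Theta(q)$ and $0$. Hence every open subinterval of $(0,\Theta(q))$ has positive limiting mass.

3) Entries at offset $r$ never occur, so we may choose them freely, as in Lovász's eigenvalue bound [15]. For $\rho>1$, set

$$
t_d=\rho^d\ \ (d<r),\qquad t_r=-\frac{\rho^r}{\rho^2-1},\qquad t_d=0\ \ (d>r).
$$

The principal submatrix of $[t_{b-a}]_{a,b\in\mathbb Z}$ on $\mathcal S$ is $[\rho^{b-a}T_{ab}]$, which is similar to $T$. Every multiplier is thus at most the norm of this convolution operator on $\ell^2(\mathbb Z)$. With $z=\rho e^{j\xi}$, its symbol is

$$
\sum_dt_de^{jd\xi}=z^r\Big(\frac1{z-1}-\frac1{\rho^2-1}\Big)=\frac{z^{r+1}}{\rho^2-1}\cdot\frac{\bar z-1}{z-1}.
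$$

The modulus is constant, so the norm is $\rho^{r+1}/(\rho^2-1)$. Apply (9) with $\rho^2$ in place of $\rho$. ∎

Let $\sigma(\theta)$ be the largest real part of a root of $D_\theta$, and put

$$
\bar\sigma(t)=\max_{0\le\theta\le t}\sigma(\theta).
$$

Both quantities concern a single CAV.

**Theorem 2.**

1. Consider velocity feedback and $q\in\{1,\ldots,r\}$. The supremum of the abscissas of formations with overlap at most $q$ equals $\bar\sigma(\Theta(q))$. In particular, the class of all formations is uniformly plant stable if and only if
$$
D_\theta\ \text{ is Hurwitz for all }\ 0\le\theta\le\frac{(r+1)^{r+1}}{r^r}. \tag{10}
$$
2. Let $n=r\ge3$, with arbitrary $(\mu_r,k_r)$. The supremum $\sigma_{\mathrm H}$ of the abscissas of HDV-monitoring formations satisfies
$$
\bar\sigma\Big(\Theta\big(\big\lfloor\tfrac{r-1}2\big\rfloor\big)\Big)\le\sigma_{\mathrm H}\le\bar\sigma\Big(\Theta\big(\tfrac{r-1}2\big)\Big).
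$$
For odd $r$ the two bounds coincide. The upper bound holds more generally for $n\ge r\ge2$.

*Proof.* By (7), each root of $\chi$ is a root of $D_0=\gamma^{n+1}$ or of some $D_{\theta_i}$. Parts 1 and 3 of Lemma 3 give the upper bounds.

For the lower bounds, take the sets in Lemma 3(2). In the second statement, use $q=\lfloor(r-1)/2\rfloor$, so that the formations are HDV-monitoring. Append HDVs at the tail until $N>K(n+1)$, which leaves $T$ unchanged. Then

$$
\chi=\gamma^{N-K(n+1)}\prod_iD_{\theta_i},
$$

so the abscissa is at least every $\sigma(\theta_i)$. The multipliers are dense in $[0,\Theta(q)]$ and $\sigma$ is continuous, which proves the bounds. ∎

**Remark 1.** Theorem 2 can be read from a single-CAV chart. Draw the segment from the origin to $\Theta$ times the chosen gain, and check that it lies in the plant stable region.

The two shortest ranges are simpler for HDV-monitoring formations. If $r=1$, all multipliers equal one. If $n=r=2$, the CAVs form singletons and adjacent pairs, and distinct groups are at distance at least three. The possible multipliers are then exactly $0$, $1$ and $2$.

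### C. Arbitrary Gains and Formations

When a CAV feeds back the spacing of another CAV, (6) can fail. The loss factor in (10) nevertheless remains correct asymptotically.

Assume that the HDVs are string unstable, that is,

$$
\delta:=\frac{2\alpha_1+\alpha_3^2-\alpha_2^2}{\alpha_1^2}>0 .
$$

The derivative of $|G(j\omega)|^2$ with respect to $\omega^2$ has the sign of $\alpha_1^4\delta-2\alpha_1^2\omega^2-\alpha_3^2\omega^4$. Hence $|G(j\omega)|$ attains its maximum $g>1$ at a unique $\omega_0>0$.

Fix the width $n-r$ and a pattern $(\bar\mu_l,\bar k_l)$, $0\le l\le n-r$. Use the gains

$$
(\mu_{r+l},k_{r+l})=c\,(\bar\mu_l,\bar k_l),\qquad c>0 .
$$

Then $w_{r+l}=cG^r\bar w_l$ for $-1\le l\le n-r$, and $L=cG^r\bar L$. The functions $\bar w_l$ and $\bar L$ are stable, strictly proper, and independent of $r$ and $c$. Call the pattern *nondegenerate* if $\bar L(j\omega_0)\ne0$.

For one monitored vehicle,

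$$
\bar L=\frac{s\left[(\bar\mu_0+\alpha_3\bar k_0)s+(\alpha_2-\alpha_3)\bar\mu_0+\alpha_1\bar k_0\right]}{\varphi\gamma}.
$$

Every nonzero gain pair is therefore nondegenerate when $\alpha_1-\alpha_2\alpha_3+\alpha_3^2\ne0$. This is the controllability condition of [1].

**Theorem 3.** Let $\delta>0$ and fix a nondegenerate pattern. Let $c_1(r)$ be the infimum of the $c>0$ for which one CAV is not plant stable. Let $c_{\mathrm{all}}(r)$ be the infimum of the $c>0$ for which some formation is not plant stable. As $r\to\infty$,

$$
c_1(r)\sim\frac1{g^r|\bar L(j\omega_0)|},\qquad c_{\mathrm{all}}(r)\sim\frac{c_1(r)}{e\,r}.
$$

*Proof.* Put $x=cg^r|\bar L(j\omega_0)|$ and fix $\varepsilon\in(0,1)$.

*Stability.* Since the peak of $|G|$ is unique, $\|L\|_\infty=x(1+o(1))$. Also, $\|w_l\|_\infty=O(x)$. One CAV is therefore plant stable for $x\le1-\varepsilon$ and large $r$.

Take $\rho=1+1/r$. For every formation and $\operatorname{Re}s\ge0$, (3) gives

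$$
\sum_{b\in\mathcal S}|M_{ab}(s)|\rho^{b-a}\le\frac{\rho^r}{\rho-1}\|L\|_\infty+\rho^n\sum_{d=r}^n\|W_d\|_\infty\le erx(1+o(1)).
$$

If $erx\le1-\varepsilon$ and $r$ is large, $I-M(s)$ is invertible throughout the closed right half-plane. By Lemma 1, every formation is plant stable.

*Instability of one CAV.* The harmonic function $\log|G|$ attains its maximum over the closed right half-plane at $j\omega_0$. Its tangential derivative vanishes there, and its inward derivative is negative by Hopf's lemma. Thus $G'(j\omega_0)/G(j\omega_0)=-\tau$ for some $\tau>0$.

Let $\psi_r\in[0,2\pi)$ be the argument of $L(j\omega_0)$, and substitute

$$
s=j\omega_0+\frac{\zeta+j\psi_r}{\tau r}.
$$

Then $\operatorname{Re}s>0$ exactly when $\operatorname{Re}\zeta>0$. Locally uniformly in $\zeta$,

$$
L(s)=xe^{-\zeta}(1+o(1)),\qquad w_l(s)=O(x). \tag{11}
$$

For $x=1+\varepsilon$, the limit of $1-L$ vanishes at $\zeta=\log(1+\varepsilon)>0$. Hurwitz's theorem gives an unstable pole for large $r$.

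*Instability of a group.* Let $Z_K=\det(I-M)$ for $K$ consecutive CAVs, and set $Z_K=1$ for $K\le0$. Subtract from each column of $I-M$, except the last, the column that follows it. The result is upper Hessenberg with subdiagonal entries $-1$. Expansion along the first row gives

$$
Z_K=Z_{K-1}-\sum_lw_lZ_{K-1-l}.
$$

Iteration yields a sum over indices $1\le a_1<\cdots<a_m\le K$ with $a_{i+1}>a_i+l_i$. Counting these indices, we obtain

$$
Z_K=1+\sum_{m\ge1}(-1)^m\sum_{l_1,\ldots,l_m}w_{l_1}\cdots w_{l_m}\binom{K-l_1-\cdots-l_{m-1}}{m}, \tag{12}
$$

where a binomial coefficient is zero if its upper entry is less than $m$.

Take $x=(1+\varepsilon)/(er)$ and $K=\lfloor Cr\rfloor$, with $C>0$ fixed. The number of nonzero terms in (12) is bounded. Each $l_i/r$ tends to one, and each $rw_l$ is locally bounded by (11). Hence, locally uniformly in $\zeta$,

$$
Z_K\to\Phi\big(C,(1+\varepsilon)e^{-1-\zeta}\big),\qquad
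\Phi(t,y):=1+\sum_{m\ge1}\frac{(-y)^m(t-m+1)_+^m}{m!}.
$$

For $t>0$, we have $\partial_t\Phi(t,y)=-y\,\Phi(t-1,y)$. If $y>1/e$, every real solution of this delay equation has arbitrarily large zeros [16]. Choose $C$ with $\Phi(C,(1+\varepsilon/2)/e)=0$.

The limit of $Z_K$ then vanishes at a real $\zeta>0$. It is not identically zero, since it tends to one as $\zeta\to+\infty$. Hurwitz's theorem again gives an unstable pole for large $r$. Letting $\varepsilon\to0$ completes the proof. ∎

## IV. Head-to-Tail String Stability

**Definition 2.** A plant stable formation is *head-to-tail string stable* if $|\Gamma(j\omega)|<1$ for all $\omega>0$.

### A. Dependence on the Formation

Write $h_\omega(\theta)=\log|1-\theta L(j\omega)|$ and $L=\lambda_1s+\lambda_2s^2+O(s^3)$. As $\omega\to0$,

$$
2\log|G(j\omega)|=\delta\omega^2+O(\omega^4),\qquad
2h_\omega(\theta)=(2\lambda_2\theta+\lambda_1^2\theta^2)\omega^2+O(\omega^4). \tag{13}
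$$

In this section, $\delta$ may have either sign.

**Corollary 1.** In either special case, suppose $K\ge1$ and the multipliers lie in $[0,t]$, where $\bar\sigma(t)<0$. Let $\check h_\omega$ be the largest convex function below $h_\omega$ on $[0,t]$.

1. The formation is string stable if $N\log|G(j\omega)|<K\check h_\omega(1)$ for all $\omega>0$.
2. It is string stable only if $N\delta\le(2\lambda_2+\lambda_1^2)K+2\lambda_1^2E$.

*Proof.* By (7), the formation is plant stable and $\log|\Gamma|=N\log|G|-\sum_ih_\omega(\theta_i)$. The multipliers have mean one, so Jensen's inequality proves the first claim. The second follows from (8) and (13). ∎

**Remark 2.** The first test is the same for all placements with a given penetration rate and multiplier bound. In the second, each overlapping pair improves the attenuation of long waves when $\lambda_1\neq0$. Clustering can therefore look beneficial at low frequency while it uses up the plant stability margin.

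### B. Random Formations

**Theorem 4.** Consider velocity feedback. Mark the positive integers independently with probability $p\in(0,1)$, and let $\mathcal S$ be the marked integers up to $N-r$.

1. If $\bar\sigma(\Theta(r))>0$, the probability of plant stability tends to zero exponentially in $N$, however small $p$ is.
2. If $\bar\sigma(\Theta(r))<0$, every realization is plant stable. There is a measure $\nu_p$ on $[0,\Theta(r)]$, depending only on $p$ and $r$, such that almost surely
$$
\frac1N\log|\Gamma(j\omega)|\to\Lambda_p(\omega):=\log|G(j\omega)|-\int h_\omega\,d\nu_p .
$$
If $\Lambda_p$ is positive somewhere, then almost surely string stability fails for all large $N$. Almost surely it holds for all large $N$ if $\Lambda_p<0$ on $(0,\infty)$ and
$$
\delta<p(2\lambda_2+\lambda_1^2)+2rp^2\lambda_1^2 . \tag{14}
$$

*Proof.* 1) By Lemma 3(2), some finite pattern has a multiplier $\theta$ with $\sigma(\theta)>0$. Add $r$ HDVs on each side of it. Whenever this padded pattern occurs, $T$ is block triangular and has the eigenvalue $\theta$. Then (7) gives an unstable pole. The pattern occurs independently, with a fixed positive probability, in each of linearly many disjoint windows.

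2) Plant stability follows from Theorem 2. The trace of $T^m$ counts closed walks in $\mathcal S$ with increments at most $r$. Such a walk stays within $mr$ of its start. By the ergodic theorem, almost surely

$$
\frac1N\operatorname{tr}T^m\to\sum p^{|\{a_1,\ldots,a_m\}|},\qquad m\ge1,
$$

where the sum is over integer sequences with $a_1=a_{m+1}=0$ and $a_{i+1}-a_i\le r$. Also, $K/N\to p$.

The measures that place mass $1/N$ at each multiplier are supported in $[0,\Theta(r)]$. They therefore converge weakly to the measure $\nu_p$ with these moments. Its first and second moments are $p$ and $p+2rp^2$.

The function $1-\theta L$ has no imaginary zeros for $0\le\theta\le\Theta(r)$. By (13) and $L(\infty)=0$, the function $(1+\omega^{-2})h_\omega(\theta)$ extends continuously to $[0,\infty]\times[0,\Theta(r)]$. Consequently,

$$
\sup_{\omega>0}\,(1+\omega^{-2})\Big|\frac1N\log|\Gamma(j\omega)|-\Lambda_p(\omega)\Big|\to0 .
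$$

This proves the limit and the instability claim. Under the last hypotheses, $(1+\omega^{-2})\Lambda_p(\omega)$ is negative, has a negative limit at zero by (14), and tends to $-\infty$ at infinity. It is therefore bounded above by a negative constant, which proves the stability claim. ∎

### C. Restoring the Single-CAV Chart

The loss of margin arises because a CAV reacts to motion caused by the inputs of CAVs behind it. If those inputs are broadcast, their effect can be subtracted. This borrows the internal-model idea used in retrofit control [17]. For $1\le d\le n$, define the stable, strictly proper filters

$$
F_d=G^{-d}W_d=\frac1\gamma\sum_{l\ge d}(k_ls-\mu_l+\mu_{l+1})G^{l-d}.
$$

**Theorem 5.** Let each CAV $a$ subtract $\sum_{b\in\mathcal S,\,a<b\le a+n}F_{b-a}\hat U_b$ from the transform of (2), using stable realizations of the filters. For arbitrary gains and any formation with $K\ge1$, the closed loop is internally stable if and only if $D_1$ is Hurwitz. Moreover,

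$$
\Gamma=G^N(1-L)^{-K}.
$$

*Proof.* The correction removes the terms with $b>a$ from (5), leaving

$$
X_a=L\Big(\widetilde V_{\mathrm h}+\sum_{b\in\mathcal S,\,b\le a}X_b\Big).
$$

The loop matrix is triangular with diagonal $L$. The plant and filters are stable, so the closed loop is internally stable exactly when $(1-L)^K$ has no zero in the closed right half-plane. The expression in parentheses is multiplied by $(1-L)^{-1}$ at each successive CAV. Equation (4) gives $\Gamma$. ∎

### D. Case Study

Take the optimal velocity parameters of [1] at equilibrium spacing $20$ m. They give $\alpha_1=0.3\pi$, $\alpha_2=1.5$ and $\alpha_3=0.9$. For one monitored vehicle,

$$
D_\theta=\gamma^{r+1}-\theta\varphi^{r-1}\big(\mu_r(\gamma-\varphi)+k_rs\varphi\big).
$$

Solving $D_1(j\omega)=0$ gives the single-CAV ranges in Table I. The last column follows from Theorem 2 and Remark 1.

**Table I. Plant stable gains, with endpoints rounded to two decimals.**

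| Feedback | Formations | One CAV | Uniformly over formations |
|---|---|---|---|
| $r=1$, $\mu_1=0$ | All | $k_1<1.71$ | $k_1<0.43$ |
| $r=2$, $\mu_2=0$ | All | $-6.76<k_2<1.96$ | $-1.00<k_2<0.29$ |
| $r=2$, $\mu_2=k_2\le0$ | HDV-monitoring | $k_2>-3.94$ | $k_2>-1.97$ |

Small groups already cause failures. With $\mu_2=k_2=-3$, one CAV is plant stable, but two adjacent CAVs are unstable, although both monitor HDVs.

With $\mu_2=0$ and $k_2=-2$, every formation with at most three CAVs is plant stable, since (8) bounds its multipliers by three. Four consecutive CAVs have $\det(I-yT)=1-4y+y^2$, and hence the multiplier $2+\sqrt3$. Their effective gain is about $-7.46$, so they are unstable.

## V. Conclusions

We have studied which looking-behind gains remain stable when many CAVs share a lane. For velocity feedback from the $r$th follower, the exact requirement for uniform plant stability is a single-CAV gain margin exceeding $(r+1)^{r+1}/r^r$. For one monitored HDV at odd distance $r\ge3$, the exact margin is $\Theta((r-1)/2)$, with spacing feedback allowed. If the driver model is known exactly, exchanging inputs removes the need for this extra margin.

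Two cases remain incomplete. For HDV-monitoring formations with even $r\ge4$, our two margins differ, although both are asymptotic to $er/2$. For general gains with monitored CAVs, our threshold is asymptotic only. The model also omits looking-ahead gains, heterogeneous drivers and reaction delays. Finally, pole locations and head-to-tail gains do not bound the response to disturbances that arise inside a formation, which overlapping loops can carry forward.
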